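\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[capitalise]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Zj}{Z_{\mathrm{j}}}
\newcommand{\Px}{P_{\mathrm{x}}}
\newcommand{\rhoj}{\rho_{\mathrm{j}}}
\newcommand{\kapj}{\kappa_{\mathrm{j}}}
\newcommand{\rj}{r^{\mathrm{dr}}_{\mathrm{j}}}
\newcommand{\iver}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\BD}{B}
\DeclareMathOperator{\Reg}{Reg}

\begin{document}

\title{A Short Proof of the Connection Between Rejection and Bhattacharyya Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Bhattacharyya Rejection}
\institute{}
\maketitle

\begin{abstract}
A classifier with a reject option may decline to predict. Soen showed that, for a modified log-loss, the rejector built from a joint ideal distribution thresholds a skewed Bhattacharyya divergence. We prove this theorem from the definitions by taking the expectation of one scalar identity, using a device that goes back to Gibbs. Optimality and uniqueness both follow from the sign of the logarithm, so the proof needs no Lagrange multipliers, functional derivatives, convexity, or prior facts about divergences. It covers every measurable input space and allows the true class-probabilities to vanish. The same identity expresses the excess objective as an integral of regrets against Chow's Rule, and shows that the Bhattacharyya rejector is the less aggressive of the two.
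\end{abstract}

\section{Introduction}

Learning to reject~\cite{chow,cortes} gives a classifier the option of withholding its prediction. Let $\mathcal{X}$ be a measurable space of inputs and $\mathcal{Y}=[L]$ a set of labels. Data are drawn from a distribution $P\in\triangle(\mathcal{X}\times\mathcal{Y})$ with input marginal $\Px$ and Bayes posterior $\pi^\star(x)\in\triangle(\mathcal{Y})$, where $\triangle(\cdot)$ is the set of probability measures on a space. A measurable model $h\colon\mathcal{X}\to\mathbb{R}^L$ is fixed throughout. We write $\pi_y(x)\propto\exp(h_y(x))$ for its class-probabilities and $\ell(x,y)$ for its loss on the example $(x,y)$.

A rejector is a map $r\colon\mathcal{X}\to\{0,1\}$, with the value $1$ meaning abstention. If each abstention costs $c$, then the risk $\E_P[(1-r)\,\ell+c\,r]$ is minimized by \emph{Chow's Rule}~\cite{chow},
\begin{equation}
  \label{eq:chow}
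  r^\star(x;c)=\iver{\E_{\Y\sim\pi^\star(x)}[\ell(x,\Y)]\geq c},
\end{equation}
where $\iver{\cdot}$ is the indicator of a statement.

Soen, Husain, Schulz and Nguyen~\cite{shsn} proposed to reject instead by comparing $\Px$ with an \emph{ideal distribution}, a nearby distribution on which the model does well. Soen~\cite{soen} then let the ideal distribution range over labels as well as inputs. With the Kullback--Leibler (KL) divergence as regularizer and $\lambda>0$, the \emph{joint ideal distribution} $Q^\star$ minimizes
\begin{equation}
  \label{eq:obj}
  \J(Q)=\E_Q[\ell]+\lambda\cdot\KL(Q\,\|\,P),
  \qquad Q\in\triangle(\mathcal{X}\times\mathcal{Y}).
\end{equation}
Its input marginal $Q^\star_{\mathrm{x}}$ defines a density ratio and a rejector,
\begin{equation}
  \label{eq:rejector}
  \rhoj(x)=\frac{\mathrm{d}Q^\star_{\mathrm{x}}}{\mathrm{d}\Px}(x);
  \qquad
  \rj(x;\tau)=\iver{\rhoj(x)\leq\tau}.
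\end{equation}
The main result of that paper~\cite[Theorem 5]{soen} is that, for a modified log-loss, $\rj$ thresholds a skewed Bhattacharyya divergence between $\pi^\star(x)$ and $\pi(x)$.

The work in proving this lies in solving \cref{eq:obj}. The original proof~\cite[Appendices A and C]{soen} uses Lagrange duality over a space of densities, complementary slackness, and a functional derivative. Later work~\cite{stjn} obtains the same reweighting of $\Px$ from a result for general $\varphi$-divergences. The shortest route we know in the literature is to recognize \cref{eq:obj} as an instance of the Gibbs variational principle~\cite[Proposition 1.4.2]{de}. In the usual proof of that principle, one changes the reference measure in the KL term to an exponential tilt of $P$, and then invokes Gibbs' inequality $\KL\geq0$ with its equality case; see~\cite{dymetman} for a recent account. The corresponding variational formula for Bhattacharyya (or R\'enyi) divergences is also known~\cite[Theorem 30]{vh}.

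In this paper, we prove Soen's theorem without calling on any of these results. We write $\J$, up to constants, as the expectation of a one-dimensional integral whose sign is evident. This one step shows that the objective is well defined, that it has a minimizer, and that the minimizer is unique. The scalar ingredients are classical. Adding a term of mean zero to make the integrand non-negative is Gibbs' own device~\cite[Chapter XI]{gibbs}, and the formula $u\log u-u+1=\int_1^u\log t\,\mathrm{d}t$ is familiar from proofs of H-theorems, e.g.~\cite[Section 6.1]{risken}. Our contribution is the resulting proof of the rejection theorem and its reading in terms of Chow's Rule.

\section{Rejection through the Bhattacharyya Divergence}
\label{sec:main}

We first fix the meaning of \cref{eq:obj} for a loss that may be unbounded on both sides. If $Q$ has no density with respect to $P$, the KL term is infinite and we set $\J(Q)=+\infty$. If $Q$ has density $q$, written $Q=q\cdot P$, we combine the two terms into one integral, as is done in~\cite[Appendix A]{soen}:
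\begin{equation}
  \label{eq:single}
  \J(Q)=\E_P[\,q\cdot(\ell+\lambda\log q)\,],
  \qquad 0\log0=0.
\end{equation}

\begin{definition}[\cite{bhatta,nb}]
  For $\mu,\nu\in\triangle(\mathcal{Y})$ and a skew $\beta\in(0,1)$, the Bhattacharyya coefficient and divergence are
  \begin{equation*}
    \BC_\beta(\mu\,\|\,\nu)=\sum_{y\in\mathcal{Y}}\mu_y^{\beta}\,\nu_y^{1-\beta};
    \qquad
    \BD_\beta(\mu\,\|\,\nu)=-\log\BC_\beta(\mu\,\|\,\nu).
  \end{equation*}
\end{definition}

The modified log-loss of~\cite{soen} is
\begin{equation}
  \tilde{\ell}_{\log}(x,y)=-\log\frac{\pi_y(x)}{\pi^\star_y(x)}.
\end{equation}
It is finite $P$-almost surely, because $\pi_y(x)>0$ everywhere and the pairs with $\pi^\star_y(x)=0$ form a $P$-null set. We state Soen's theorem with existence, uniqueness and the optimal value made explicit.

\begin{theorem}[{\cite[Theorem 5]{soen}}]
  \label{thm:main}
  Suppose that $\ell=\tilde{\ell}_{\log}$ and $\lambda>1$, and put $\Zj=\E_P[\exp(-\ell/\lambda)]$. Then $\J$ has a unique minimizer $Q^\star$, its minimum is $-\lambda\log\Zj$, and a version of the density ratio is
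  \begin{equation}
    \label{eq:ratio}
    \rhoj(x)=\frac{1}{\Zj}\cdot\BC_{1/\lambda}(\pi(x)\,\|\,\pi^\star(x)).
  \end{equation}
  Consequently, for every $\tau>0$ and $\kapj=-\log(\Zj\cdot\tau)$,
  \begin{equation}
    \label{eq:threshold}
    \rj(x;\tau)=\iver{\BD_{1-1/\lambda}(\pi^\star(x)\,\|\,\pi(x))\geq\kapj}.
  \end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the whole proof. With $g=\exp(-\ell/\lambda)/\Zj$, it amounts to the identity
\begin{equation}
  \label{eq:key}
  \frac{\J(q\cdot P)}{\lambda}+\log\Zj
  =\E_P\left[\int_g^q\log\frac{t}{g}\,\mathrm{d}t\right],
\end{equation}
in which the inner integral is positive unless $q=g$.

Densities that vanish somewhere need no separate treatment in \cref{eq:key}. A first-order argument has to rule them out. (In~\cite{soen} this is done on the grounds that they make the KL term infinite, which need not be so: $Q=P(\cdot\mid A)$ has $\KL(Q\,\|\,P)=-\log P(A)$.)

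The saving over the usual proof of the Gibbs principle is smaller. The right side of \cref{eq:key} equals $\KL(Q\,\|\,Q^\star)$, so the two arguments compute the same quantity. Ours keeps $P$ as the only reference measure and does not import Gibbs' inequality or its equality case. We do not claim to improve on Gibbs' own pointwise argument for that inequality. Some such argument is unavoidable, since for $L=1$ \cref{thm:main} says exactly that $\KL(\cdot\,\|\,P)$ is uniquely minimized at $P$.

\begin{remark}
  The theorem also holds if the two terms of \cref{eq:obj} are evaluated separately. Their sum agrees with \cref{eq:single} whenever it is defined, so it suffices to check that it is defined at $Q^\star=g\cdot P$. The function $u=\exp(-\tilde{\ell}_{\log})$ has $\E_P[u]\leq1$, and $u^{1/\lambda}|\log u|\leq C_\lambda(1+u)$ for some constant $C_\lambda$ because $\lambda>1$. Hence $\E_{Q^\star}[\,|\tilde{\ell}_{\log}|\,]<\infty$.
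\end{remark}

\begin{remark}
  The derivation of \cref{eq:key} applies unchanged to any real-valued measurable loss and any $\lambda>0$ with $\Zj<\infty$, in particular to every non-negative loss. It therefore also proves the general formula $\rhoj(x)=\E_{\Y\sim\pi^\star(x)}[\exp(-\ell(x,\Y)/\lambda)]/\Zj$ of~\cite[Theorem 4]{soen}.
\end{remark}

\section{Connection to Chow's Rule}
\label{sec:chow}

We now give two consequences, neither of which is needed for \cref{thm:main}. The first shows that the variable $t$ in \cref{eq:key} is a rejection threshold. Consider a rejector $r\colon\mathcal{X}\times\mathcal{Y}\to\{0,1\}$ that is allowed to see the label. For such rejectors Chow's Rule becomes $\iver{\ell\geq c}$, and the regret of $r$ against it is
\begin{equation}
  \label{eq:regret}
  \Reg_c(r)=\E_P[\,(1-r)\,\ell+c\,r-\min\{\ell,c\}\,].
\end{equation}
As $\tilde{\ell}_{\log}$ takes both signs, we allow any real cost $c$.

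\begin{corollary}
  \label{cor:regret}
  In the setting of \cref{thm:main}, let $c(t)=-\lambda\log(\Zj\cdot t)$. Every distribution $Q=q\cdot P$ satisfies
  \begin{equation}
    \J(Q)-\J(Q^\star)=\int_0^\infty\Reg_{c(t)}\bigl(\iver{q\leq t}\bigr)\,\mathrm{d}t.
  \end{equation}
\end{corollary}

Thus minimizing $\J$ means solving a cost-based rejection problem at every threshold at once, and the level sets of $g$ solve all of them. This explains why a comparison of signs, which is all that Chow's Rule requires, also suffices for \cref{thm:main}. It identifies the constant in \cref{eq:threshold} as well: $\lambda\kapj=c(\tau)$ is the cost attached to the threshold $\tau$. Decompositions into cost-weighted regrets are well known for proper losses and divergences~\cite{schervish,rw}, and \cref{cor:regret} is their analogue for ideal distributions.

The second consequence concerns rejectors that see only $x$. For $\ell=\tilde{\ell}_{\log}$, Chow's Rule in \cref{eq:chow} thresholds $\KL(\pi^\star(x)\,\|\,\pi(x))$. Soen compares it with $\rj$ through the monotonicity of R\'enyi divergences in their order~\cite[Lemma 2]{soen}. The comparison is also an instance of $\J(Q^\star)\leq\J(P)$.

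\begin{corollary}
  \label{cor:compare}
  In the setting of \cref{thm:main}, every $x\in\mathcal{X}$ satisfies
  \begin{equation}
    \label{eq:compare}
    \lambda\cdot\BD_{1-1/\lambda}(\pi^\star(x)\,\|\,\pi(x))\leq\KL(\pi^\star(x)\,\|\,\pi(x)).
  \end{equation}
  Hence $\rj(x;\tau)\leq r^\star(x;\lambda\kapj)$.
\end{corollary}

In words, any input refused by the Bhattacharyya rejector at threshold $\tau$ is also refused by Chow's Rule at the matching cost $c(\tau)$.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
  Since $\exp(-\ell/\lambda)=(\pi/\pi^\star)^{1/\lambda}$ and $\lambda>1$,
  \begin{equation}
    \label{eq:average}
    \E_{\Y\sim\pi^\star(x)}\bigl[e^{-\ell(x,\Y)/\lambda}\bigr]
    =\sum_{y\in\mathcal{Y}}\pi_y(x)^{1/\lambda}\,\pi^\star_y(x)^{1-1/\lambda}
    \in(0,L].
  \end{equation}
  So $0<\Zj\leq L$, and $g=e^{-\ell/\lambda}/\Zj$ is a positive probability density with respect to $P$. For any probability density $q$ we have, $P$-almost surely,
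  \begin{equation*}
    \int_g^q\log\frac{t}{g}\,\mathrm{d}t
    \;=\;q\log\frac{q}{g}-q+g
    \;=\;\frac{q\cdot(\ell+\lambda\log q)}{\lambda}+\bigl(q\log\Zj-q+g\bigr).
  \end{equation*}
  The left side is zero where $q=g$ and positive elsewhere, because $\log(t/g)$ has the sign of $t-g$. The last bracket is integrable with mean $\log\Zj$. Taking expectations gives \cref{eq:key}, so $\J(q\cdot P)$ exists and is at least $-\lambda\log\Zj$, with equality exactly when $q=g$ almost surely.

  Hence $Q^\star=g\cdot P$ is the unique minimizer. Its input marginal has density $\E_{\Y\sim\pi^\star(x)}[g(x,\Y)]$, which is the sum in \cref{eq:average} divided by $\Zj$. That sum is both $\BC_{1/\lambda}(\pi(x)\,\|\,\pi^\star(x))$ and $\exp(-\BD_{1-1/\lambda}(\pi^\star(x)\,\|\,\pi(x)))$, which gives \cref{eq:ratio,eq:threshold}. \qed
\end{proof}

\section{Proof of Corollary~\ref{cor:regret}}

\begin{proof}
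  We have $\ell-c(t)=\lambda\log(t/g)$, so $\iver{\ell\geq c(t)}=\iver{g\leq t}$. The rejector $\iver{q\leq t}$ differs from this one exactly when $\min\{g,q\}\leq t<\max\{g,q\}$. For those $t$ the integrand of \cref{eq:regret} equals $|\ell-c(t)|=\lambda\,|\log(t/g)|$, and for all other $t$ it is zero. Its integral over $t>0$ is therefore $\lambda\int_g^q\log(t/g)\,\mathrm{d}t$. Tonelli's theorem and \cref{eq:key} finish the proof. \qed
\end{proof}

\section{Proof of Corollary~\ref{cor:compare}}

\begin{proof}
  Apply \cref{thm:main} to the one-point input space $\{x\}$. The normalizer is then the sum in \cref{eq:average}, so the minimum of $\J$ is the left side of \cref{eq:compare}. The value of $\J$ at $q=1$ is the right side, which proves the inequality.

  Back on $\mathcal{X}$, if $\rj(x;\tau)=1$ then \cref{eq:threshold,eq:compare} give $\KL(\pi^\star(x)\,\|\,\pi(x))\geq\lambda\kapj$, that is, $r^\star(x;\lambda\kapj)=1$. \qed
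\end{proof}

\end{document}
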